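# Parameter Transfer from an Unrelated Task Can Square the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In parameter transfer, a downstream network inherits a fraction $\alpha$ of the filters of an upstream network and re-initializes the rest. Existing theory attributes the benefit to a signal shared by the two tasks. We ask whether transfer can help when no signal is shared. For two-layer ReLU convolutional neural networks (CNNs) with a well-trained upstream model, we give two-sided bounds on the downstream test error that are asymptotically exact at $\alpha=1$. When the tasks are orthogonal and the target signal is weak, every fixed $\alpha\in(0,1)$ gives chance-level error. Yet $\alpha$ close enough to $1$ can reduce the required number of downstream samples to nearly the square root of what training from scratch needs, at arbitrarily large polynomial width. We locate the transition between these two outcomes. The same mechanism shows that a previously stated threshold for parameter transfer is off by a polynomial factor at $\alpha=1$.

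## 1 Introduction

Parameter transfer copies part of a trained model into a new one, and its success is usually explained by knowledge common to both tasks. Yuan et al. (2025) formalized this explanation for two-layer ReLU CNNs. In their model, each task has a signal made of a universal component $\mathbf u$ and a task-specific component. They conclude that inherited filters help through $\mathbf u$, and that without it they contribute only noise.

However, inherited ReLU filters also determine which filters each new sample activates, and hence how quickly that sample can be memorized. Randomly initialized filters respond independently, so every sample activates about half of them. Trained filters are correlated, so some samples activate very few. Earlier analysis does not account for this difference.

We therefore ask two questions: (i) can parameter transfer improve generalization when $\mathbf u=\mathbf 0$, and (ii) how does the answer depend on $\alpha$? Our contributions are as follows.

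- We determine the downstream test error along training when the upstream model is well trained. Besides a term for universal knowledge, the formula contains an amplification factor that does not require any shared signal. Once pretraining has turned the filters by more than $45^\circ$, this factor grows as a power of the smaller of the training time and $1/(1-\alpha)$.
- For orthogonal tasks, we locate a transition from test error $1/2$ to test error $0$. If training from scratch needs $K$ samples, transfer beyond this transition can succeed with about $\sqrt K$.
- We show that amplification also occurs under the assumptions of Yuan et al., where it contradicts their lower bound on the test error at $\alpha=1$.

## 2 Related Work

**Transfer Learning Theory:** The closest work is Yuan et al. (2025), whose data model, network and algorithm we use. Low task similarity leads to negative transfer in perceptrons (Dhifallah and Lu, 2021) and in fine-tuned deep linear networks (Tahir et al., 2024). In linear regression, a less related source can occasionally help through a bias–variance trade-off (Dar and Baraniuk, 2020). Anguita et al. (2026) describe how pretraining changes the implicit bias of diagonal linear networks. Empirically, pretraining on random labels or random pixels can speed up later training (Maennel et al., 2020; Yu and Guth, 2026), and Maennel et al. link inactive units to negative transfer. We know of no earlier proof that an orthogonal source task gives a polynomial saving in samples for these networks.

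**Feature Learning:** Kou et al. (2023) found the threshold between benign and harmful overfitting for ReLU CNNs trained from scratch. We use the signal-noise decomposition of Cao et al. (2022) and the comparison with a scalar differential equation from Meng et al. (2024). The idea that obstructing memorization gives a weak signal time to grow appears in Chen et al. (2023) for sharpness-aware minimization, and in Huang et al. (2025) for label noise. Those works change the optimizer. Here the optimizer is plain gradient descent, and the obstruction is inherited.

## 3 Problem Setting

**Notations.** All parameters may depend on $d$, and $d\to\infty$. The quantities $N_k,T_k,\sigma_k,\|\mathbf v_k\|$ $(k=1,2)$ and $m,\eta,\sigma_0$ below lie in $[d^{-C},d^C]$ for an arbitrary fixed $C$. We write $x\ll y$ if $x\le d^{-c}y$ for some fixed $c>0$. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log d$, and "w.h.p." means with probability tending to $1$. We write $[z]_+=\max\{z,0\}$, $Z$ for a standard normal variable, and $\Phi$ for its distribution function.

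Let $\mathbf u,\mathbf v_1,\mathbf v_2\in\mathbb R^d$ be mutually orthogonal, with $\mathbf u=\mathbf 0$ allowed. Put $\boldsymbol\mu_k=\mathbf u+\mathbf v_k$, and let $P_k$ project onto the orthogonal complement of $\mathrm{span}\{\mathbf u,\mathbf v_k\}$.

**Definition 3.1 (Data in Task $k$).** The label $y$ is uniform on $\{\pm1\}$. The input $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})$ consists of $y\boldsymbol\mu_k$ and an independent $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_k^2P_k)$, in random order. Task $k$ has $N_k$ independent training samples.

The network is
$$f(\mathbf W;\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big([\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle]_++[\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle]_+\Big).$$
It is trained by gradient descent with step size $\eta$ on the sample average of $\ell(yf)$, where $\ell(z)=\log(1+e^{-z})$. The ReLU derivative at $0$ is taken to be $1$.

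**Algorithm 1 (Parameter transfer).**

1. Draw all filters independently from $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ and train on Task 1 for $T_1$ steps.
2. Keep the *inherited* filters, those with $r\le\alpha m$, where $\alpha m$ is an integer. Redraw the other, *fresh*, filters from $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$.
3. Train all filters on Task 2 for $T_2$ steps.

Training from scratch is the case $\alpha=0$. We write $\mathrm{Err}(t)=\mathbb P(yf<0)$ for the Task 2 test error after $t$ downstream steps.

## 4 Main Results

For $\tau\ge0$ and $q\in(0,1]$, let $A(\tau,q)$ be the solution of $A+(e^{qA}-1)/q=\tau$. Define
$$\tau_1=\frac{\eta\|\boldsymbol\mu_1\|^2T_1}{2m},\quad \gamma=A(\tau_1,1),\quad b=\frac{\gamma\sigma_2\|\mathbf v_1\|}{\|\boldsymbol\mu_1\|^2},\quad s=\sigma_0\sigma_2\sqrt d,$$
$$\kappa=\frac bs,\qquad R=s\sqrt d,\qquad K=\frac{\sigma_2^4d}{\|\boldsymbol\mu_2\|^4}.$$
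We will see that $\gamma$ is the upstream margin. The response of an inherited filter to Task 2 noise has a common part of size $b$ and an individual part of size $s$. When $\mathbf u=\mathbf 0$, the ratio $\kappa$ is the tangent of the angle through which pretraining turns a filter.

**Condition 4.1.**

1. $\|\mathbf u\|\le\|\mathbf v_1\|$, $\ 1\le\tau_1=\widetilde O(1)$, and $\kappa^2\to\beta\in(0,\infty]$.
2. $\kappa^2\ll N_1$ and $\kappa^2\sigma_1^2(1+d/N_1)\ll\|\mathbf v_1\|^2$.
3. $1\ll N_2\ll R$, $\ b\ll1$, $\ \|\boldsymbol\mu_2\|^2\ll\sigma_2^2d$, and $m\gg1$.
4. $\eta\max\{\|\boldsymbol\mu_1\|^2,\|\boldsymbol\mu_2\|^2,\sigma_2^2d/N_2\}\ll sm$.

Item 2 says that the upstream data are plentiful and clean enough for the filters to learn mostly signal. Yuan et al. treat noise-dominated upstream filters, to which we return in Theorem 4.5. Item 3 implies the usual assumption $d\gg N_2^2$, and it also bounds $\sigma_0$ from below.

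For the downstream stage, put $\epsilon=1-\alpha$, $\lambda=\eta\sigma_2^2d/(N_2m)$ and $\tau=\lambda t$. Define the horizon $H_t=\min\{\tau,1/\epsilon\}$ and the *amplification factors*
$$\Lambda_+=\mathbb E\,A\big(\tau,\alpha\Phi(\kappa Z)+\epsilon/2\big),\qquad \Lambda_-=\mathbb E\,A\big(\tau,\alpha\Phi(\kappa Z)+\epsilon\big).$$

**Theorem 4.2 (With parameter transfer).** *Assume Condition 4.1, let $\alpha$ be bounded away from $0$, and fix $1\le H_*\ll\min\{R,m,N_2^{\max(1,\beta)}\}$. W.h.p., the following hold uniformly over $1\le t\le T_2$ with $H_t\le H_*$.*

1. *The training loss is at most $2\Lambda_+/\tau$.*
2. *$\Phi(-Q_+)-o(1)\le \mathrm{Err}(t)\le\Phi(-Q_-)+o(1)$, where*
$$Q_\pm=\frac{\|\mathbf u\|^2}{\sigma_2\|\mathbf v_1\|}+\frac{N_2\Lambda_\pm}{2\alpha\kappa R\sqrt K}.$$
3. *$\Lambda_-\le\Lambda_+\le2\Lambda_-$, with $\Lambda_-=\Lambda_+$ at $\alpha=1$. If $H_t\ge1$, then $\Lambda_\pm=H_t^{[1-1/\beta]_+}d^{o(1)}$.*

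The first term of $Q_\pm$ comes from universal knowledge. The second remains when $\mathbf u=\mathbf 0$, and it grows as a power of $H_t$ exactly when $\beta>1$.

**Theorem 4.3 (Without parameter transfer).** *Assume Condition 4.1, $\alpha=0$ and $N_2=o(K)$. W.h.p., $\mathrm{Err}(t)\ge1/4-o(1)$ for all $t\le T_2$.*

The threshold $N_2\asymp K$ is due to Kou et al. (2023), for small initialization. We include Theorem 4.3 so that the two algorithms are compared under identical hyperparameters. The next result answers our two questions.

**Proposition 4.4 (Orthogonal tasks).** *Assume Condition 4.1, $\mathbf u=\mathbf 0$ and $K\ge1$, and let $\alpha$ be bounded away from $0$. W.h.p., the following hold for $t\le T_2$.*

1. *If $\alpha\in(0,1)$ is fixed, then $\mathrm{Err}(t)\to1/2$.*
2. *Suppose $\beta>1$ and $N_2\gg\kappa R^{1/\beta}\sqrt K$. Put $H_c=(\kappa R\sqrt K/N_2)^{1/(1-1/\beta)}$, and let $m\gg H_c$. Then*
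$$\mathrm{Err}(t)\to\begin{cases}1/2,&\min\{\tau,\frac1{1-\alpha}\}\ll H_c,\\[2pt] 0,&\min\{\tau,\frac1{1-\alpha}\}\gg H_c.\end{cases}$$
*If also $\beta<\infty$, the training loss tends to $0$ whenever $\tau\gg1$.*
3. *If $N_2^\beta\ll\min\{R,m\}$, for instance if $\beta\le1$ and $m\gg N_2$, then $\mathrm{Err}(t)\to1/2$, even at $\alpha=1$.*

With $\kappa=\log d$, the sample requirement in part 2 is $N_2\gg\sqrt K$. This saving is available for every target task with $1\ll K\ll d$. Take as source an orthogonal task with the same signal strength and noise level, and let $N_1=d$. For suitable $\sigma_0,\eta,T_1$ and $m$, the hypotheses of part 2 then hold throughout the range $\sqrt K\ll N_2\ll(Kd)^{1/4}$. The width can be any sufficiently large polynomial in $d$, so the gain does not come from a lack of capacity.

For an example with finite $\beta$, take $\sigma_1=\sigma_2=1$, $\|\mathbf v_1\|=\|\mathbf v_2\|=d^{1/10}$, $N_1=d$, $N_2=d^{1/3}$, $m\ge\sqrt d$ and $\kappa=4$. Then $K=d^{3/5}$, and for $\tau\ge\sqrt d$ we obtain:

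| Inherited fraction | Limiting test error |
|---|---|
| $\alpha=0$ | at least $1/4$ |
| $\alpha=0.99$ | $1/2$ |
| $\alpha\ge1-d^{-2/5}$ | $0$ |

In the last case, the training loss becomes small long before the test error leaves $1/2$.

**Theorem 4.5 (Noise-dominated upstream model).** *In place of Condition 4.1, assume $\mathbf u=\mathbf 0$, $\alpha=1$, $\sigma_1=\sigma_2=1$, $m\gg1$, and*
$$N_2^2\ll N_1\ll N_2^6,\qquad N_1\max\{N_1,\|\mathbf v_1\|^2,\|\mathbf v_2\|^2\}\ll d,$$
$$\lambda\le1,\qquad \sigma_0\ll\frac{\eta}{m\sqrt{N_1}},\qquad T_1\ge\frac{N_1m}{\eta d}.$$
*If $K\ll N_2/\sqrt{N_1}$, then w.h.p. $\mathrm{Err}(t)\to0$ for all $t\le T_2$ with $\tau\ge\sqrt{N_1}/N_2$.*

In this setting, part 3 of Theorem 4.2 in Yuan et al. asserts that the error is at least $0.1$ whenever $K\ge C_3N_2^2/(N_1+N_2)$. Both sets of hypotheses hold for $N_2=d^{1/20}$, $N_1=d^{1/5}$, $K=d^{-3/40}$, $\|\mathbf v_1\|=\|\mathbf v_2\|$ and small enough $\eta,\sigma_0$. Their assertion therefore fails at $\alpha=1$. Its proof uses a lemma stating that every downstream sample initially activates at least $0.4m$ filters of its class. This is true of independent Gaussian filters, but not of inherited ones.

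## 5 Discussion

Inherited filters can help a new task without containing any of its signal. They make some samples slow to memorize, and those samples keep driving signal learning. Re-initializing a fixed fraction of the filters makes every sample easy to memorize and removes this benefit.

Several questions remain open. For $\alpha<1$ we determine the amplification only within a factor of $2$, and we do not claim that $\sqrt K$ is optimal. Proposition 4.4 gives an improvement over training from scratch for $\beta>2$ and excludes one in wide networks for $\beta\le1$. It does not settle the range between. Theorem 4.5 proves amplification for noise-dominated upstream models, but not an improvement over training from scratch. Our results are asymptotic, assume clean labels, and have not been tested experimentally.

## A Proof Sketch

Upstream training adds nearly the same multiple of $\boldsymbol\mu_1$ to all filters of a class. A downstream sample with standardized projection $Z$ on $\mathbf v_1$ therefore activates a fraction $q\approx\alpha\Phi(\kappa Z)+\epsilon/2$ of the filters of its class. It is memorized at a speed proportional to $q$, so its accumulated loss derivative is about $\min\{\tau,1/q\}$.

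All filters learn the signal from this loss derivative, whether or not they respond to the sample's noise. The learned signal is thus proportional to $\sum_i\min\{\tau,1/q_i\}$, and $1/\Phi(\kappa Z)$ has infinite mean for $\kappa\ge1$. Meanwhile, the average noise coefficient of each sample stays logarithmic.

Loss derivatives now differ across samples by polynomial factors, so the usual loss-balancing argument is unavailable. Instead, we use that a sample of weight $1/q$ reaches a given inherited filter only with probability about $q$. This keeps the activation patterns of inherited filters stable.

## B Gradient Calculation

This section applies to either task, so we drop the task index. Put $\nu=\sigma^2d$, $\lambda=\eta\nu/(Nm)$ and $g_i=-\ell'(y_if(\mathbf x_i))\in(0,1)$. Filter $(j,r)$ is *active* on sample $i$ if $\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle\ge0$. It is an *own* filter of $i$ if $j=y_i$. Define
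$$a_i^{(t)}=\lambda\sum_{t'<t}g_i^{(t')},\qquad \rho_{j,r,i}^{(t)}=\lambda\sum_{t'<t}g_i^{(t')}\mathbf 1\big(\langle\mathbf w_{j,r}^{(t')},\boldsymbol\xi_i\rangle\ge0\big),$$
$$\bar\rho_i=\frac1m\sum_r\rho_{y_i,r,i},\qquad \|\rho_{j,r}\|_1=\sum_i\rho_{j,r,i},\qquad \zeta_{j,r}=j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle.$$
Differentiating the loss gives
$$\mathbf w_{j,r}^{(t)}=\mathbf w_{j,r}^{(0)}+j\big(\zeta_{j,r}^{(t)}-\zeta_{j,r}^{(0)}\big)\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|^2}+\frac1\nu\sum_ijy_i\rho_{j,r,i}^{(t)}\boldsymbol\xi_i,\tag{B.1}$$
$$\zeta_{j,r}^{(t+1)}=\zeta_{j,r}^{(t)}+\frac{\lambda\|\boldsymbol\mu\|^2}{\nu}\sum_ig_i^{(t)}\mathbf 1\big(jy_i\zeta_{j,r}^{(t)}\ge0\big).\tag{B.2}$$
By Bernstein's inequality, w.h.p. $|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle/\nu-\mathbf 1(i=i')|\le\omega$ for all $i,i'$, where $\omega=\widetilde O(d^{-1/2})$. Hence
$$\big|\langle\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)},\boldsymbol\xi_i\rangle-jy_i\rho_{j,r,i}^{(t)}\big|\le\omega\|\rho_{j,r}^{(t)}\|_1.\tag{B.3}$$
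Finally, $yf(\mathbf x)=S_y+yG(\boldsymbol\xi)$, where
$$S_y=\frac1m\sum_r\big([\zeta_{y,r}]_+-[-\zeta_{-y,r}]_+\big),\qquad G(\boldsymbol\xi)=\frac1m\sum_{j,r}j[\langle\mathbf w_{j,r},\boldsymbol\xi\rangle]_+.$$
By (B.2), every $\zeta_{j,r}$ and both $S_y$ are nondecreasing in $t$.

## C Preliminary Lemmas

**Lemma C.1.** *Suppose $\omega N\ll1$, $\lambda\le1$, $S_y^{(0)}\ge-1$ and $z_0:=\max_{j,r,i}|\langle\mathbf w_{j,r}^{(0)},\boldsymbol\xi_i\rangle|\le1$. Then for polynomially many steps,*
$$\bar\rho_i=O(\log d),\qquad \|\rho_{j,r}\|_1\le2\sum_{y_i=j}\rho_{j,r,i}+4N,\qquad \frac1m\sum_r\|\rho_{j,r}\|_1=\widetilde O(N),$$
$$|y_if(\mathbf x_i)-S_{y_i}-\bar\rho_i|\le2z_0+\widetilde O(\omega N).\tag{C.1}$$

*Proof.* A coefficient $\rho_{j,r,i}$ grows only while the filter is active. So (B.3) gives
$$\rho_{j,r,i}\le z_0+\omega\|\rho_{j,r}\|_1+\lambda\qquad(y_i=-j).\tag{C.2}$$
Summing over these $i$ proves the second bound.

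As long as all $\bar\rho_i\le\log^2d$, the third bound follows by averaging over $r$, and (C.1) follows from (B.3). In that case $g_i\le e^{4-\bar\rho_i}$. Since $\bar\rho_i$ grows by at most $\lambda g_i\le1$ per step, $e^{\bar\rho_i}$ grows by at most $2e^4\lambda$ per step. Thus $\bar\rho_i\le\log(1+2e^4\lambda t)=O(\log d)$, which closes the induction. ∎

**Lemma C.2.** *The function $A$ is increasing and concave in $\tau$ and decreasing in $q$, while $qA$ is increasing in $q$. Moreover,*
$$\tfrac14\min\{\tau,1/q\}\le A(\tau,q)\le\min\{\tau,\log(1+\tau)/q\}.$$
*Let $0<c\le1\le C$. If $g_i\le C/(1+e^{qa_i})$ at all steps before $t$, then $a_i^{(t)}\le Ce^\lambda A(\lambda t,q)$. If $g_i\ge c/(1+e^{qa_i})$ at all those steps, then $a_i^{(t)}\ge cA(\lambda t,q)$.*

*Proof.* The function $A(\cdot,q)$ is the inverse of $F(a)=a+(e^{qa}-1)/q$, which is convex in $a$ and increasing in both $a$ and $q$. Also $qA(\tau,q)=A(q\tau,1)$ and $F(a)\le a(1+e^{qa})$. These facts give the stated properties of $A$.

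One step increases $F(a_i)$ by at least $\lambda g_i(1+e^{qa_i})$ and by at most $e^\lambda$ times this amount. Sum over the steps and use concavity together with $A(0,q)=0$. ∎

**Lemma C.3.** *Uniformly for $1\le x\le d$,*
$$\mathbb P\big(\Phi(\kappa Z)\le1/x\big)=x^{-1/\beta}d^{o(1)},\qquad \mathbb E\min\{x,1/\Phi(\kappa Z)\}=x^{[1-1/\beta]_+}d^{o(1)}.$$

*Proof.* For $x\le2$ the probability is at least $1/2$. For $x>2$, define $z$ by $\Phi(-z)=1/x$. The estimate $\Phi(-z)=\Theta(e^{-z^2/2}/(1+z))$ gives $z^2=2\log x+O(\log\log d)$, and then $\Phi(-z/\kappa)=x^{-1/\kappa^2}d^{o(1)}$. This proves the first claim. Integrating the tail proves the second. ∎

Part 3 of Theorem 4.2 follows from Lemmas C.2 and C.3, because both integrands defining $\Lambda_\pm$ are $\widetilde\Theta(\min\{H_t,1/\Phi(\kappa Z)\})$.

## D The First System

Let $I_r=\mathbf 1(r\le\alpha m)$ and $\theta=\gamma\|\mathbf u\|^2/\|\boldsymbol\mu_1\|^2$. Let $\tilde{\mathbf w}_{j,r}$ be $P_1$ applied to the Gaussian vector from which downstream filter $(j,r)$ originates. These vectors are i.i.d. $\mathcal N(\mathbf 0,\sigma_0^2P_1)$ and independent of the downstream data.

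**Lemma D.1.** *Under Condition 4.1, w.h.p. all initial downstream filters satisfy*
$$\mathbf w_{j,r}^{(0)}=\tilde{\mathbf w}_{j,r}+I_r\,j\gamma\frac{\boldsymbol\mu_1}{\|\boldsymbol\mu_1\|^2}+\mathbf e_{j,r},\qquad \|\mathbf e_{j,r}\|\ll\sigma_0\sqrt d,$$
$$j\langle\mathbf w_{j,r}^{(0)},\boldsymbol\mu_2\rangle=(1+o(1))I_r\theta+o(s).$$

*Proof.* In this proof, $\zeta$, $S$ and $g$ refer to Task 1. Put
$$\chi=\frac{\sigma_1(1+\sqrt{d/N_1})}{\|\boldsymbol\mu_1\|},\qquad h=\frac{\eta\|\boldsymbol\mu_1\|^2}{2m},\qquad \delta_1=\chi+h+N_1^{-1/2}+d^{-1/2}.$$
Condition 4.1 gives $\kappa\delta_1\ll1$ and $\sigma_0\sqrt d\,\|\boldsymbol\mu_1\|=\widetilde\Theta(1/\kappa)$.

*Noise.* W.h.p. the matrix of upstream noise vectors has operator norm at most $2\sigma_1(\sqrt d+\sqrt{N_1})$. Since $g_i\le1$, the last term of (B.1) has norm at most $4\tau_1\chi/\|\boldsymbol\mu_1\|\ll\sigma_0\sqrt d$. Hence $\|P_1\mathbf w_{j,r}\|=O(\sigma_0\sqrt d)$ throughout training. The same operator norm bound then gives $N_1^{-1}\sum_i|\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle|=\widetilde O(\chi)$. As $\ell'$ is Lipschitz and each class has $N_1/2+\widetilde O(\sqrt{N_1})$ samples,
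$$\frac2{N_1}\sum_{y_i=y}g_i=\frac1{1+e^{S_y}}+\widetilde O(\delta_1).$$

*Signal.* Initially $|\zeta_{j,r}|=\widetilde O(d^{-1/2})$. By (B.2), each step raises $\zeta_{j,r}$ by at most $2h$, and by at least $h/3$ while all $|\zeta_{j,r}|\le0.1$. After $\widetilde O(\delta_1/h)$ steps, all $\zeta_{j,r}$ are therefore positive and $\widetilde O(\delta_1)$. From then on, all filters of class $j$ receive the same increment, and
$$S_j^{(t+1)}=S_j^{(t)}+\frac h{1+e^{S_j^{(t)}}}+\widetilde O(h\delta_1).$$
The sequence $A(ht,1)$ satisfies this recursion with error $O(h^2)$, and the map $x\mapsto x+h/(1+e^x)$ is $1$-Lipschitz. Since $hT_1=\tau_1=\widetilde O(1)$, we obtain $\zeta_{j,r}^{(T_1)}=\gamma+\widetilde O(\delta_1)$. Applying $P_1$ changes an initial Gaussian vector by only $\widetilde O(\sigma_0)$, so the first claim follows.

*Overlap with $\boldsymbol\mu_2$.* The component of an inherited filter along $\boldsymbol\mu_1$ contributes $(1+o(1))\theta$. Upstream training is equivariant under rotations of the range of $P_1$. Hence $P_1\mathbf w_{j,r}$ has a uniformly distributed direction and contributes $\widetilde O(\sigma_0\|\boldsymbol\mu_2\|)$. Any remaining component is never updated and contributes at most the same amount, as does a fresh filter. Finally, $\sigma_0\|\boldsymbol\mu_2\|\ll s$. ∎

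## E The Second System

All quantities now refer to Task 2, and $N=N_2$. By Lemma D.1, Lemma C.1 applies with $z_0=\widetilde O(b)$. Hence for all $t\le T_2$,
$$y_if(\mathbf x_i)=S_{y_i}+\bar\rho_i+o(1),\qquad S_y\ge-o(s).\tag{E.1}$$

### E.1 Coefficient Scale Analysis

In this subsection, $\alpha$ is either $0$ or bounded away from $0$, and $1\le H_*\ll\min\{R,m\}$. Fix $\delta=d^{-c}$, with $c>0$ so small that $(N+H_*)/R$, $H_*/m$, $d^{-1/2}$ and $\|\mathbf e_{j,r}\|/(\sigma_0\sqrt d)$ are all $\ll\delta^2$. Define
$$Z_i=\frac{y_i\langle\mathbf v_1,\boldsymbol\xi_i\rangle}{\sigma_2\|\mathbf v_1\|},\quad \phi_i=\Phi(\kappa Z_i),\quad q_i=\alpha\phi_i+\frac\epsilon2,\quad Y_{r,i}=\frac{\langle\tilde{\mathbf w}_{y_i,r},\boldsymbol\xi_i\rangle}s+I_r\kappa Z_i.$$
The errors $\mathbf e_{j,r}$ are independent of the downstream data. So w.h.p. $|\langle\mathbf w_{y_i,r}^{(0)},\boldsymbol\xi_i\rangle-sY_{r,i}|\le\delta s/2$ for all $r,i$.

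**Lemma E.1.** *W.h.p. the following hold, with $\delta_i=\widetilde O(\delta)(q_i+1/H_*)$.*

1. *For every $i$, the numbers of inherited $r$ with $Y_{r,i}>\delta$ and with $Y_{r,i}>-\delta$ are both within $m\delta_i$ of $m\alpha\phi_i$. The number of fresh $r$ with $Y_{r,i}>\delta$ is within $m\delta_i$ of $m\epsilon/2$.*
2. *For every inherited $(j,r)$,*
$$\sum_{y_i=j}\mathbf 1(Y_{r,i}>-\delta)\min\{H_*,1/\phi_i\}=\widetilde O(N+H_*).$$

*Proof.* For $\varsigma=1+\widetilde O(d^{-1/2})$ and all real $x$,
$$\big|\Phi((x\pm\delta)/\varsigma)-\Phi(x)\big|\le\widetilde O(\delta)\Phi(x)+d^{-2}.\tag{E.2}$$
This follows from $(\log\Phi)'(x)=O(1+|x|)$ when $|x|\le\log d$, and from the Gaussian tail bound otherwise.

For part 1, condition on the downstream data. The $Y_{r,i}$ are independent over $r$, with mean $I_r\kappa Z_i$ and variance $1+\widetilde O(d^{-1/2})$. So (E.2) gives the expected counts. By Bernstein's inequality, the counts divided by $m$ deviate by $\widetilde O(\sqrt{(q_i+1/H_*)/m}+1/m)$. This is of the stated size because $1/m\le\delta^2/H_*$.

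For part 2, condition on $\tilde{\mathbf w}_{j,r}$ and the labels. Since $\tilde{\mathbf w}_{j,r}\perp\mathbf v_1$, the Gaussian variable $\langle\tilde{\mathbf w}_{j,r},\boldsymbol\xi_i\rangle/s$ is independent of $Z_i$. Its variance is $1+\widetilde O(d^{-1/2})$. The summands are independent, lie in $[0,H_*]$, and have mean at most $3$ by (E.2). Bernstein's inequality and a union bound finish the proof. ∎

Call $t\le T_2$ *admissible* if $\min\{\lambda t,1/q_i\}\le2H_*$ for all $i$. Admissible times form an initial segment, which contains every $t$ with $H_t\le H_*$.

**Proposition E.2.** *W.h.p., at every admissible time and for every $i$,*
$$(q_i-\delta_i)a_i\le\bar\rho_i\le(q_i+\epsilon/2+\delta_i)a_i,\qquad a_i=\widetilde O(\min\{\tau,1/q_i\}),\qquad \delta_ia_i=o(1).\tag{E.3}$$

*Proof.* Call sample $i$ *thin* if $\alpha\phi_i\le\epsilon/\delta$. We prove by induction two statements about own filters.

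(a) An inherited filter is active on $i$ if $Y_{r,i}>\delta$, and inactive if $Y_{r,i}\le-\delta$.

(b) A fresh filter is active on a thin sample $i$ if $Y_{r,i}>\delta$.

Assume both hold at all steps before $t$.

*Step 1: (E.3) holds at time $t$.* The first bound follows by counting active filters with Lemma E.1. If $i$ is not thin, then $\epsilon\le\delta q_i$, so omitting the fresh filters from the lower bound is absorbed in $\delta_i$.

Always $a_i\le\tau$. If $1/q_i<\tau$, admissibility gives $q_i\ge1/(2H_*)$. Then $\delta_i\le q_i/2$, and $a_i\le2\bar\rho_i/q_i=\widetilde O(1/q_i)$ by Lemma C.1. This proves the second bound. Together with admissibility, it gives $\delta_ia_i=\widetilde O(\delta)$.

*Step 2: (a) holds at time $t$.* An inherited filter has $\rho_{y_i,r,i}=0$ unless $Y_{r,i}>-\delta$, and always $\rho_{y_i,r,i}\le a_i$. By Step 1, part 2 of Lemma E.1, and Lemma C.1,
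$$\omega\|\rho_{j,r}\|_1=\widetilde O\big(s(N+H_*)/R\big)<\delta s/4.$$
Now (B.3) gives (a).

*Step 3: (b) holds at time $t$.* Let $i$ be thin, and put $a_{\max}=\max\{a_{i'}:y_{i'}=y_i\}$. Step 1 gives $a_{\max}=\widetilde O(1/\epsilon)$.

If $\bar\rho_i\le1$, then (E.1) shows that $g_i\ge e^{-2}g_{i'}$ at all earlier steps, for every $i'$ of the same class. So $a_i\ge e^{-2}a_{\max}$. If $\bar\rho_i>1$, then (E.3) and $q_i+\epsilon/2\le2\epsilon/\delta$ give $a_i\ge\delta/(4\epsilon)$.

Since $\omega N\ll\delta^2s$, both cases give $a_i\ge2\omega Na_{\max}$. A fresh own filter with $Y_{r,i}>\delta$ has $\rho_{y_i,r,i}=a_i$. By (B.3) and Lemma C.1, its inner product with $\boldsymbol\xi_i$ is at least
$$\delta s/2+a_i-\omega(2Na_{\max}+4N)>0.\qquad∎$$

### E.2 Signal Learning and Noise Memorization

Assume the hypotheses of Theorem 4.2. Let $t_*$ be the first time at which $\max_yS_y>\sqrt b$, with $t_*=\infty$ if there is none.

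**Lemma E.3.** *W.h.p., for all $t$ with $H_t\le H_*$ and both labels $y$,*
$$\sum_{y_i=y}a_i\le(1+o(1))N\Lambda_+/2.$$
*If also $t\le t_*$, then*
$$(1-o(1))Q_--o(1)\le\frac{S_y}{\alpha b}\le(1+o(1))Q_++o(1).$$

*Proof.* By (E.1) and (E.3), $g_i\le(1+o(1))/(1+e^{q_ia_i})$. Before $t_*$ we also have $g_i\ge(1-o(1))/(1+e^{(q_i+\epsilon/2)a_i})$. Lemma C.2 yields
$$(1-o(1))A(\tau,q_i+\epsilon/2)\le a_i\le(1+o(1))A(\tau,q_i),$$
where the lower bound is valid for $t\le t_*$.

The variables $A(\tau,q_i)$ are i.i.d., independent of the labels, and bounded by $\widetilde O(H_t)$. The same is true of $A(\tau,q_i+\epsilon/2)$. Moreover $N\Lambda_\pm\gg H_t$. For $H_t<1$ this holds because $\Lambda_\pm\ge H_t/4$. For $H_t\ge1$ it follows from part 3 of Theorem 4.2 and $H_*\ll N^{\max(1,\beta)}$. Bernstein's inequality and a union bound over $t$ now give
$$(1-o(1))\frac{N\Lambda_-}2\le\sum_{y_i=y}a_i\le(1+o(1))\frac{N\Lambda_+}2,\tag{E.4}$$
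again with the lower bound for $t\le t_*$.

Put $\Gamma_y=\nu^{-1}\|\boldsymbol\mu_2\|^2\sum_{y_i=y}a_i$. By (E.4), $\Gamma_y\le3\Gamma_{-y}$ up to time $t_*$. Each $\zeta_{j,r}$ starts above $-o(s)$ and moves by at most $\eta\|\boldsymbol\mu_2\|^2/m=o(s)$ per step. While it is nonpositive, it gains at least the increments of $\Gamma_{-j}$. So up to the first time it is positive, both $\Gamma_{-j}$ and $\Gamma_j$ are $o(s)$. Afterwards it gains exactly the increments of $\Gamma_j$. With Lemma D.1, this gives
$$\zeta_{j,r}=(1+o(1))I_r\theta+\Gamma_j+o(s),\qquad S_y=(1+o(1))\alpha\theta+\Gamma_y+o(s).$$
Divide by $\alpha b$, and use $s=O(b)$, $\theta/b=\|\mathbf u\|^2/(\sigma_2\|\mathbf v_1\|)$ and $\|\boldsymbol\mu_2\|^2/(\nu b)=1/(\kappa R\sqrt K)$. ∎

### E.3 Test Error Analysis

The next lemma does not require admissibility.

**Lemma E.4.** *If $\alpha$ is bounded away from $0$, then w.h.p., for all $t\le T_2$,*
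$$\mathrm{Err}(t)=\frac12\sum_{y=\pm1}\Phi\Big(-\frac{S_y}{\alpha b}\Big)+o(1).$$

*Proof.* For test noise $\boldsymbol\xi$, put $Z=\langle\mathbf v_1,\boldsymbol\xi\rangle/(\sigma_2\|\mathbf v_1\|)$ and
$$G_0(\boldsymbol\xi)=\frac1m\sum_{j,r}j\big[\langle\tilde{\mathbf w}_{j,r},\boldsymbol\xi\rangle+jI_rbZ\big]_+.$$
By (B.1) and Lemmas C.1 and D.1, $\mathbb E_{\boldsymbol\xi}|G-G_0|\le o(s)+\widetilde O(N/\sqrt d)=o(s)$.

A symmetric integrable variable $X$ satisfies $\mathbb E[X+c]_+-\mathbb E[X-c]_+=c$. So for fixed $\boldsymbol\xi$, the mean of $G_0$ over the $\tilde{\mathbf w}_{j,r}$ is $\alpha bZ$. Its variance is at most $2\sigma_0^2\|\boldsymbol\xi\|^2/m$. By Markov's inequality, w.h.p. $\mathbb E_{\boldsymbol\xi}|G-\alpha bZ|=o(b)$ for all $t$. The claim follows because $Z$ has a bounded density. ∎

**Proof of Theorem 4.2.** Part 3 was proved in Appendix C.

For part 1, (E.1) shows that each margin is at least $-o(1)$ and is nondecreasing up to $o(1)$. The first fact gives $\ell(y_if)\le1.5g_i$, and the second gives $\tau g_i\le(1+o(1))a_i$. Now apply Lemma E.3.

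For $t\le t_*$, part 2 follows from Lemmas E.3 and E.4. If $t>t_*$, Lemma E.3 at time $t_*$ gives $Q_+\to\infty$. Hence $Q_-\ge Q_+/2\to\infty$, and $S_y/b\to\infty$ for both labels. These quantities are nondecreasing in time, so $\mathrm{Err}(t)$ and both bounds are $o(1)$. ∎

**Proof of Theorem 4.3.** As in Kou et al. (2023), we compare $\boldsymbol\xi$ with $-\boldsymbol\xi$. We have $G(\boldsymbol\xi)-G(-\boldsymbol\xi)=\langle\bar{\mathbf w},\boldsymbol\xi\rangle$, where
$$\bar{\mathbf w}=\frac1m\sum_{j,r}jP_2\mathbf w_{j,r}=\bar{\mathbf w}^{(0)}+\frac1\nu\sum_iy_ic_i\boldsymbol\xi_i,\qquad c_i\ge\bar\rho_i.$$
Here $q_i=1/2$, so all times are admissible with $H_*=1$. Then (E.3) gives $c_i\ge a_i/3$.

W.h.p. the Gaussian vector $\bar{\mathbf w}^{(0)}$ is asymptotically orthogonal to the span of the $\boldsymbol\xi_i$. Since $\omega N\ll1$, it follows that
$$\sigma_2\|\bar{\mathbf w}\|=\Omega\Big(\frac s{\sqrt m}+\frac{\sum_ia_i}{\sqrt{Nd}}\Big).$$
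On the other hand, $S_y^{(0)}$ is an average of $m$ independent centered terms. So (B.2) gives
$$|S_y|\le\widetilde O\Big(\frac{\sigma_0\|\boldsymbol\mu_2\|}{\sqrt m}\Big)+\frac{2\sum_ia_i}{\sqrt{Kd}}=o(\sigma_2\|\bar{\mathbf w}\|).$$
With probability $1-o(1)$, therefore, at least one of $|G(\pm\boldsymbol\xi)|$ exceeds $\max_y|S_y|$. By symmetry, $|G(\boldsymbol\xi)|$ does so with probability at least $1/2-o(1)$. On that event one of the two labels is misclassified. ∎

**Proof of Proposition 4.4.** *Part 1.* Take $H_*=1/\epsilon=O(1)$. Then $\Lambda_+=\widetilde O(1)$, and $N\ll R$ gives $Q_\pm\to0$.

*Part 2.* The hypotheses imply $1\ll H_c\ll\min\{R,m,N^\beta\}$. So Theorem 4.2 applies with $H_*=2d^cH_c$ for small $c>0$. For $1\le H_t\le H_*$, it gives
$$Q_\pm=(H_t/H_c)^{1-1/\beta}d^{o(1)}.$$
Since $Q_\pm$ increase with $t$, this proves the case $H_t\ll H_c$.

If $H_t\gg H_c$, take $c$ small enough that $H_*\le H_t$. Choose $t'\le t$ with $d^cH_c\le\lambda t'\le H_*$. Then $H_{t'}=\lambda t'$ and $\mathrm{Err}(t')\to0$. Lemma E.4 and the monotonicity of $S_y$ give $\mathrm{Err}(t)\to0$.

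For the training loss, choose $t'\le t$ with $1\ll\lambda t'\le H_*$. The loss at $t'$ is at most $(\lambda t')^{-1/\beta}d^{o(1)}=o(1)$. By (E.1), it later increases by at most a factor $1+o(1)$.

*Part 3.* Take $H_*=N^\beta d^c$ for small $c>0$. By Lemma C.3 and a union bound, w.h.p. $1/q_i\le H_*$ for all $i$, so all times are admissible. By (E.3), Lemma C.3 and Markov's inequality,
$$\sum_ia_i=\widetilde O\Big(\sum_i\min\{H_*,1/\phi_i\}\Big)\le N^{\max(1,\beta)}d^{2c}\ll R.$$
Then (B.2) gives $|S_y|\le o(s)+2\sum_ia_i/\sqrt{Kd}=o(s)$, and Lemma E.4 completes the proof. ∎

## F Proof of Theorem 4.5

Steps 1–3 concern Task 1. There, write $\lambda'=\eta d/(N_1m)\ll1$, and note that $s\ll\lambda'\sqrt{N_1/d}$. Lemma C.1 applies with $z_0=\widetilde O(s)$.

**Step 1: an own filter that is active at step 0 or 1 stays active.** Assume this holds before time $t\ge1$. W.h.p. every sample has $(1/2-o(1))m$ active own filters at step $0$. Hence $(1/2-o(1))a_i\le\bar\rho_i\le a_i$, and so $a_i=O(\log d)$. It follows that $|S_y|=\widetilde O(s+N_1\|\mathbf v_1\|^2/d)=o(1)$. By (C.1) and Lemma C.2,
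$$(1-o(1))A(\lambda't,1)\le a_i\le(2+o(1))A(\lambda't,1).\tag{F.1}$$
The first two increments of $a_i$ are $(1+o(1))\lambda'/2$. So an own filter that has been active since a step $t_0\le1$, with $t_0<t$, has $\rho_{y_i,r,i}\ge a_i/3$. By (B.3), its inner product with $\boldsymbol\xi_i$ is at least
$$a_i/3-\widetilde O(s)-\omega N_1\max_{i'}a_{i'}>0.$$

**Step 2: by step 1, each filter is active on a fraction $3/4-o(1)$ of its class.** Fix $(j,r)$. Condition on $\mathbf w_{j,r}^{(0)}$, the labels, and the components of the $\boldsymbol\xi_i$ along $P_1\mathbf w_{j,r}^{(0)}$. This determines the set $J$ of initially active samples, which contains a fraction $1/2+o(1)$ of each class. The remaining components $\boldsymbol\xi_i^\perp$ are still independent Gaussians.

Since $g_i^{(0)}=1/2+\widetilde O(s)$, for $i\notin J$ we have
$$\langle\mathbf w_{j,r}^{(1)},\boldsymbol\xi_i\rangle=\frac{\lambda'}{2d}\Big\langle\sum_{i'\in J}jy_{i'}\boldsymbol\xi_{i'}^\perp,\ \boldsymbol\xi_i^\perp\Big\rangle+\widetilde O\Big(s+\frac{\lambda'N_1}d\Big).$$
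Given the samples in $J$, the first terms are i.i.d. centered Gaussians. Their standard deviation $\Theta(\lambda'\sqrt{N_1/d})$ dominates the error term. By Hoeffding's inequality, a fraction $1/2-o(1)$ of the remaining samples of class $j$ become active. A union bound covers all filters.

**Step 3: the trained filters lie in a cone.** Fix $(j,r)$, and put $x_i=\rho_{j,r,i}^{(T_1)}/A(\lambda'T_1,1)$ for $y_i=j$. By Steps 1 and 2, all $x_i$ lie in $[0,2+o(1)]$, and a fraction $3/4-o(1)$ of them are at least $1-o(1)$. Let $\bar x$ be their mean. Since $x^2\le3x-2$ on $[1,2]$ and $x^2\le3x$ on $[0,3]$, their mean square is at most
$$3\bar x-\tfrac32+o(1)\le\tfrac32\bar x^2+o(1).$$
The coefficients of the other class are $o(1)$ by (C.2). The initialization and the signal term in (B.1) have norm $o(\sqrt{N_1/d})$. The Gram matrix of the vectors $\boldsymbol\xi_i/\sqrt d$ is within $o(1)$ of the identity in operator norm.

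Thus every trained filter of class $j$ has norm $\widetilde\Theta(\sqrt{N_1/d})$, and its cosine with $\mathbf c_j=\sum_{y_i=j}\boldsymbol\xi_i$ is at least $\sqrt{2/3}-o(1)$. By rotational invariance, all these vectors have cosine $\widetilde O(d^{-1/2})$ with $\mathbf v_2$. Both properties therefore survive the projection $P_2$, and downstream $|\zeta_{j,r}^{(0)}|\ll\sqrt{N_1/d}$. In particular, Lemma C.1 applies downstream with $z_0=o(1)$.

**Step 4: downstream training.** Fix a small $c>0$ and put $\bar\tau=d^{-c}\sqrt{N_1}/N_2\gg1$. While $\tau\le\bar\tau$,
$$\omega\|\rho_{j,r}\|_1\le\omega N_2\bar\tau\ll\sqrt{N_1/d},\qquad |S_y|\le o(1)+2N_2\bar\tau\|\mathbf v_2\|^2/d=o(1).$$
Call an own filter *blocked* on $i$ if $\langle\mathbf w^{(0)},\boldsymbol\xi_i\rangle\le-\|P_2\mathbf w^{(0)}\|$. By (B.3), blocked filters stay inactive during this period. Call $i$ *hard* if at most $m/\bar\tau$ of its own filters are unblocked. A hard sample has $\bar\rho_i\le1$, and hence $g_i\ge1/4$, throughout the period.

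Condition on the standardized projection of $\boldsymbol\xi_i$ on $P_2\mathbf c_{y_i}$, and suppose it is at most $-z$, where $z^2=(1+c)\log\bar\tau$. By Step 3, each own filter is unblocked with probability at most
$$\exp\Big(-(1-o(1))\frac{(2/3)z^2}{2(1/3)}\Big)=\bar\tau^{-1-c+o(1)}.$$
By Markov's inequality, the sample is then hard with probability at least $1/2$.

Given the upstream run, the samples are therefore hard independently, each with probability at least $\bar\tau^{-1/2-c}$. Since $N_1\ll N_2^6$, we have $N_2\bar\tau^{-1/2-c}\gg1$ for small $c$. So w.h.p. each class contains $\Omega(N_2\bar\tau^{-1/2-c})$ hard samples.

By (B.2), during this period every $\zeta_{j,r}$ increases by at least a constant multiple of
$$\frac{N_2\bar\tau^{1/2-c}}{\sqrt{Kd}}=d^{-O(c)}\Big(\frac{N_2}{K\sqrt{N_1}}\Big)^{1/2}\sqrt{\frac{N_1}d}\gg\sqrt{\frac{N_1}d},$$
provided $c$ is small enough. Hence $S_y\gg\sqrt{N_1/d}$ for both labels at all later times. On the other hand, Lemma C.1 gives, for all $t\le T_2$,
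$$\mathbb E_{\boldsymbol\xi}|G(\boldsymbol\xi)|\le\frac1m\sum_{j,r}\|P_2\mathbf w_{j,r}\|=\widetilde O\Big(\frac{\sqrt{N_1}+N_2}{\sqrt d}\Big)=\widetilde O\Big(\sqrt{\frac{N_1}d}\Big).$$
Markov's inequality yields $\mathrm{Err}(t)\to0$. ∎
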